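# Linearly Many Batch Queries Infer the Symmetric Node Functions of Hub-Dominated and Pseudorandom Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

To infer the symmetric local functions of a dynamical system on a known graph from one batch of queries, every node must be shown every possible number of active inputs. For graphs of maximum degree $\Delta$, Adiga et al. (2022) proved that $\Delta+2$ queries are necessary and $O(\Delta\log^{2.5}\Delta)$ are sufficient. We show that the lower bound is tight up to a constant factor for two broad classes. First, for every fixed $\epsilon>0$, $O(\Delta)$ queries suffice on every $n$-node graph whose maximum degree is at least $n^\epsilon$ times its degeneracy. This is an existence result. Second, $O(\Delta)$ queries suffice on every graph whose adjacency matrix is within spectral distance $O(\sqrt\Delta)$ of a bounded-rank matrix with nonnegative entries that are $O(\Delta/n)$ and at most $1/2$. Given that matrix, the queries can be found in expected polynomial time. In particular, almost every $d$-regular graph needs $\Theta(d)$ queries, for every $d\ge3$. We do not settle whether $O(\Delta)$ queries suffice on all graphs.

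**Keywords:** Graph dynamical systems, symmetric functions, batch queries, degeneracy, pseudorandom graphs

## 1. Introduction

### 1.1 Inferring local functions through queries

Graph dynamical systems model the spread of behavior through a population. Each node holds a bit and updates it by applying a local function to the bits in its closed neighborhood. The function is **symmetric** if only the number of ones matters, as in threshold models of contagion.

Adiga et al. (2022) asked how many experiments are needed to learn all the local functions when the graph is known. An experiment, or **query**, sets the state of every node and observes one update. A batch of queries determines all the functions exactly when it is **complete**, meaning that each node sees each possible number of ones. A node of degree $\Delta$ forces $\Delta+2$ queries by itself. The basic question is whether the whole network costs substantially more than that one node.

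### 1.2 Why a linear bound is difficult

Independent random queries behave like coupon collecting and lose a logarithmic factor. To avoid this loss, late queries must supply the few counts that each node still lacks. Different nodes lack different counts, and their neighborhoods overlap. A single query must therefore be aimed at many different exact targets at once.

The experiments of Adiga et al. suggest two regimes to study. Their coloring method met the lower bound on most of their real networks, where the maximum degree is far above the average degree. It did much worse on some random graphs. We give a separate method of aiming queries for each regime.

### 1.3 Summary of Results

Let $\mathrm{opt}(G)$ be the minimum size of a complete query set for an $n$-node graph $G$ with maximum degree $\Delta$.

**(a) Hub-dominated networks.** If $G$ has degeneracy $a$ and $\Delta/a\ge\log^{40}n$, then
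$$\mathrm{opt}(G)=O\!\left(\Delta\,\frac{\log n}{\log(\Delta/a)}\right)$$
(Theorem 2). Thus $\mathrm{opt}(G)=\Theta(\Delta)$ whenever $\Delta\ge n^\epsilon a$ for a fixed $\epsilon>0$. Nothing further is assumed about the number of hubs or how their neighborhoods overlap. The proof does not give an efficient algorithm.

**(b) Pseudorandom networks.** If $G$ is $\kappa$-pseudorandom in the spectral sense of Definition 5, then $\mathrm{opt}(G)=O(\Delta\log 2\kappa)$ (Theorem 6). No relation between $\Delta$ and $n$ is required. Given the matrix in the definition, the construction takes expected polynomial time.

**(c) Random networks.** With high probability, $\mathrm{opt}(G)=\Theta(\Delta)$ for random regular graphs of every degree $d\ge3$, and for $G(n,p)$ with $np\ge\log n$. The same bound holds for all connected Ramanujan graphs (Corollary 10).

The constants are large, so these results determine orders of growth and are not practical procedures.

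### 1.4 Related Work

The closest work is that of Adiga et al. (2022). They obtain $\min\{\Delta^2+2,n+1\}$ queries by coloring, $O(\Delta^{1.5}\log n)$ by sampling, and $O(\Delta\log^{2.5}\Delta)$ by a method of Füredi and Kahn (1986). Rosenkrantz et al. (2022) treat an unknown graph. Balachandran et al. (2016) study the related problem of realizing one intersection size, namely one half, for every set in a family. We know of no earlier linear bound for either of our classes.

We borrow several ideas. Section 3 uses the determinantal representation of formulas (Valiant, 1979) and the encoding of a value by a class of matrices, as in perfect randomized encodings (Ishai and Kushilevitz, 2002). Lemma 4 is an entropy version of the pigeonhole argument behind partial coloring (Beck, 1981). Section 4 walks on the faces of a polytope, in the tradition of Beck and Fiala (1981) and Lovett and Meka (2015). It also uses multiplicative weights (Arora et al., 2012) and repairs errors at increasing scales, as in Gács (1986).

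### 1.5 Organization

Section 2 gives definitions and a baseline construction. Sections 3 and 4 treat hub-dominated and pseudorandom networks, and can be read independently. Section 5 lists open questions.

## 2. Query Model and Preliminaries

### 2.1 Formal Definitions

Let $G=(V,E)$ be a simple graph with $n\ge3$ nodes and maximum degree $\Delta\ge1$. Write $N[v]$ for the closed neighborhood of $v$, and put $d_v=|N[v]|$. The **degeneracy** $a$ is the largest minimum degree of a subgraph. Repeatedly deleting a node of minimum degree orients the edges so that all out-degrees are at most $a$.

We identify a query with the set $q\subseteq V$ of nodes in state 1, and put $\mathrm{score}(q,v)=|q\cap N[v]|$. A query set **covers** the pair $(v,j)$ if one of its queries has score $j$ at $v$. It is **complete** if it covers all pairs with $0\le j\le d_v$.

Complementing a query changes score $j$ to $d_v-j$. Up to doubling the number of queries and adding two, it therefore suffices to cover the pairs with $1\le j\le d_v/2$. The efficient coloring bound $\min\{\Delta^2+2,n+1\}$ lets us assume that $\Delta$ and $n$ exceed any fixed constant.

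Logarithms are natural, implied constants are absolute unless stated otherwise, and $\|\cdot\|$ denotes the Euclidean or spectral norm.

### 2.2 Bands and Independent Queries

Let $D=(\Delta+1)2^{-h}$ and $\phi=2^{-i}$, for integers $h\ge0$ and $i\ge1$. The **band** $(D,\phi)$ consists of the pairs $(v,j)$ with
$$D/2<d_v\le D,\qquad \phi d_v/2<j\le\phi d_v .$$
Its **width** is $s=\phi D$. The bands partition the pairs that we must cover. A nonempty band has $1\le s\le\Delta$ and contains at most $s$ pairs for each node. At most $k$ bands have width $(\Delta+1)2^{-k}$.

**Lemma 1** *For a nonempty band of width $s$, the following query sets can be found in expected polynomial time.*

*(a) A set of $O(s\log\Delta)$ queries that covers the band.*

*(b) If $s\ge\Delta^{1/2}$ and $2\le k\le\Delta^{1/10}$, a set of $O(s\log k)$ queries that leaves at most $s/k$ pairs of the band uncovered at each node.*

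**Proof:** For a pair $(v,j)$ in the band, put $d=d_v$ and $f(\theta)=\binom dj\theta^j(1-\theta)^{d-j}$. Then $(d+1)f$ is a beta density with mean $(j+1)/(d+2)\le2\phi$. By Markov's inequality, the integral of $f$ over $[0,\min\{1,4\phi\}]$ is at least $1/(2d+2)\ge1/(4D)$.

For $t\ge1$, divide this interval into $\lceil16s(t+1)\rceil$ equal cells. Since $f$ is unimodal and at most 1, its values at the grid points sum to at least $t$. For each grid point $\theta$, form a query that contains each node independently with probability $\theta$. Each pair is then missed with probability at most $e^{-t}$.

For (a), take $t=5\log\Delta$. A given node has an uncovered pair with probability at most $\Delta^{-4}$. For (b), take $t=\log 2k$. The number of uncovered pairs at a node has mean at most $s/(2k)$, and changing one query changes it by at most 1. By the bounded differences inequality, it exceeds $s/k$ with probability $\exp(-\Omega(s/(k^2\log k)))\le\Delta^{-4}$.

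In both cases, the bad event at a node shares variables with at most $\Delta^2$ others. The algorithmic local lemma (Moser and Tardos, 2010) applies because $e\Delta^{-4}(\Delta^2+1)\le1$. ■

Summing (a) over the bands gives $O(\Delta\log\Delta)$ queries on every graph. Our task is to remove the logarithm.

## 3. Querying Under the Batch Mode: Hub-Dominated Networks

**Theorem 2** *If $G$ has degeneracy $a$ and $\Delta/a\ge\log^{40}n$, then $\mathrm{opt}(G)=O(\Delta\log n/\log(\Delta/a))$. In particular, for each $\epsilon>0$ there is a constant $C_\epsilon$ such that $\mathrm{opt}(G)\le C_\epsilon\Delta$ whenever $\Delta\ge n^\epsilon a$.*

Since $a$ is at most the largest adjacency eigenvalue $\lambda_{\max}$, the condition $\lambda_{\max}\le\Delta/n^\epsilon$ also suffices.

**Overview:** Choose sparse random sets $B_1,\dots,B_\nu$, and associate with each node $v$ the vector $y$ of their scores at $v$. Suppose a query could contain $c_i$ copies of $B_i$. Its score at $v$ would be $\langle c,y\rangle$. Section 3.1 finds $O(L)$ vectors $c$ whose inner products fill an interval of length $L$, except with probability $1/L$. Section 3.2 shows that small degeneracy lets ordinary queries simulate the copies.

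### 3.1 Covering an Interval by Inner Products

**Lemma 3** *For every sufficiently large integer $L$, there are $\nu\le\log^3L$ and a random set $\mathcal C\subseteq\{0,\dots,3L\}^\nu$, always of size $O(L)$, with the following property. Let $D\ge2$ and $D/2<d\le D$. Let $y$ be independent of $\mathcal C$ and have independent $\mathrm{Bin}(d,1/D)$ coordinates. With probability at least $1-1/L$, every integer in $[L,2L]$ equals $\langle c,y\rangle$ for some $c\in\mathcal C$.*

**Proof:** Put
$$\lambda=\log L,\quad k=\lfloor\lambda^{1/20}\rfloor,\quad R=\lceil\lambda^2\rceil,\quad T=40,\quad \nu=10kR,$$
and choose a prime $p\in[kR^T/2,\,kR^T]$. Note that $p>\nu>\lambda$.

Divide the coordinates into $R$ **teams** of size $10k$, numbered $0,\dots,R-1$. A team is **good** if all its entries are at most $k$ and at least $k$ of them equal 1. Otherwise it is **bad**. Call $y$ **typical** if all its entries are at most $\lambda$ and at most $R/(4k)$ teams are bad.

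We have $\Pr(y_b=1)\ge1/(2e)>1/6$ and $\Pr(y_b\ge t)\le1/t!$. Hence teams are bad independently, each with probability $e^{-\Omega(k)}\le1/(100k)$. The probability that $y$ is not typical is at most
$$\nu/\lceil\lambda\rceil!+(4e/100)^{R/(4k)}\le L^{-2}.$$
Fix a typical $y$. The construction below does not depend on $y$.

**Step 1: Covering $\mathbb F_p$ with small formulas.** A **rule** is a pair $(b,f/f')$. Here $b$ is a coordinate, and $f,f'$ are polynomials over $\mathbb F_p$ given by arithmetic formulas of size $O(k^4)$. The rule **reaches** $u\in\mathbb F_p$ if $y_b=1$, $f'(y)\ne0$ and $f(y)/f'(y)=u$. We construct $O(p)$ rules that reach all of $\mathbb F_p$ with probability at least $1-L^{-2}$.

For a tuple of teams $\mathbf i=(i_1,\dots,i_T)$, put $\alpha(\mathbf i)=k\sum_t i_tR^{t-1}$. Every element of $\mathbb F_p$ has the form $\alpha(\mathbf i)+r$ with $0\le r<k$. Let $\chi$ be the polynomial of degree $k$ that equals 1 at 1 and vanishes on the rest of $\{0,\dots,k\}$.

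For every $\mathbf i$, every $t$, and every coordinate $b$ of team $i_t$, include the rule
$$\Big(b,\ \ \alpha(\mathbf i)+\sum_{b'<b,\ b'\text{ in team }i_t}\chi(y_{b'})\Big).$$
These are $10TkR^T=O(p)$ rules. If team $i_t$ is good, the rule belonging to its $(r+1)$st entry equal to 1 reaches $\alpha(\mathbf i)+r$. It remains to treat tuples in which every team is bad.

A **test** for a team is a uniformly random $\mathbb F_p$-linear combination of the polynomials
$$\prod_{u=0}^{k}(y_b-u)\quad(b\text{ in the team}),\qquad\text{and}\qquad \prod_{u=k}^{10k}\Big(\sum_{b\text{ in the team}}\chi(y_b)-u\Big).$$
It has a formula of size $O(k^3)$. For a good team, all these polynomials vanish at $y$. For a bad team, one of them does not: one of the first kind if some entry exceeds $k$, and the last one otherwise. So the test of a bad team is nonzero with probability $1-1/p$.

Generate a **spare** rule as follows. Choose a coordinate $b$, a number $r'\in\{0,\dots,k-1\}$, and teams $j_{tl}$ for $t\le T$ and $l\le k$, all uniformly and independently. Choose an independent test $Z_{tl}$ for each $j_{tl}$. The rule is
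$$\Big(b,\ \ r'+k\sum_{t=1}^{T}R^{t-1}\,\frac{\sum_l j_{tl}Z_{tl}}{\sum_l Z_{tl}}\Big),$$
written over the product of its $T$ denominators. Its formulas have size $O(k^4)$.

Suppose that every team of $\mathbf i$ is bad. For a fixed $t$, consider the event that one of the teams $j_{tl}$ is $i_t$, its test is nonzero, and the other $k-1$ teams are good. On this event the $t$-th fraction equals $i_t$. Its probability is at least
$$\frac kR\Big(1-\frac1{4k}\Big)^{k-1}\Big(1-\frac1p\Big)\ge\frac{k}{4R}.$$
Also, $y_b=1$ with probability at least $1/20$. Thus a spare rule reaches $\alpha(\mathbf i)+r$ with probability at least
$$\frac1{20k}\Big(\frac{k}{4R}\Big)^T\ge\frac{(k/4)^{T}}{40p}=\Omega(\lambda^2/p).$$
Include $p$ independent spare rules. Some element remains unreached with probability at most $pe^{-\Omega(\lambda^2)}\le L^{-2}$. From now on, assume that every element is reached.

**Step 2: Replacing formulas by linear maps.** A formula of size $z$ equals the determinant of a matrix of order $O(z)$ whose entries are variables and constants (Valiant, 1979). After padding with identity blocks, we may write $f=\det F$ and $f'=\det F'$ in every rule, with a common order $m=O(k^4)$.

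Put $h=2m^2$, and regard $\mathbb F_p^h$ as the set of pairs of $m\times m$ matrices. For $u\ne0$, let
$$\mathcal E_u=\{(J,J'):\det J=u\det J'\ne0\}.$$
These $p-1$ disjoint sets have equal size, which is at most $2p^{h-1}$. The set $\mathcal E_0$ of remaining pairs has size at most $4p^{h-1}$, since at most a $2/p$ fraction of matrices are singular.

For each rule and each $(H,H')\in\mathcal E_1$, take the affine map
$$y\longmapsto(F(y)H,\ F'(y)H')$$
and label it with the rule's coordinate $b$. If the rule reaches $u\ne0$, the values of these maps at $y$ include every $(J,J')\in\mathcal E_u$: take $H=F(y)^{-1}J$ and $H'=F'(y)^{-1}J'$. Also take every constant map with value in $\mathcal E_0$, once with each of the $\nu$ labels.

In each map, multiply the constant term by $y_b$, where $b$ is its label. This does not change its value when $y_b=1$. We now have $O(p^h)$ labeled linear maps $y\mapsto\sum_i y_ic_i$, with $c_i\in\mathbb F_p^h$, such that

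> $(*)$ every point of $\mathbb F_p^h$ is the value at $y$ of a map whose label $b$ has $y_b=1$.

**Step 3: Passing to the integers.** Put $K=\nu\lceil\lambda\rceil$, so that $\sum_i y_i\le K$. By the prime number theorem, there are distinct primes $p_1,\dots,p_h$ in $[2hpK,4hpK]$. Since $h=O(\lambda^{2/5})$, their product satisfies $\Pi=\exp(O(\lambda^{2/5}\log\lambda))$. In particular, $K\Pi\le L$.

For $c\in\{0,\dots,p-1\}^h$, let $\hat c\in[0,\Pi)$ be the integer with $\hat c\equiv\lfloor c(t)p_t/p\rfloor\pmod{p_t}$ for all $t$. Define
$$\mathcal W=\{w\in\mathbb Z\cap[0,2L]:\ (w\bmod p_t)\le p_t/p+K\ \text{ for all }t\}.$$
At most $(p_t/p)(1+1/h)$ residues are allowed modulo $p_t$. The Chinese remainder theorem therefore gives $|\mathcal W|=O(Lp^{-h})$.

For each map from Step 2, with label $b$, and each $w\in\mathcal W$, put the vector
$$(\hat c_1,\dots,\hat c_\nu)+w\,\mathbf e_b$$
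in $\mathcal C$, where $\mathbf e_b$ is the $b$-th unit vector. This gives $O(L)$ vectors with entries in $[0,3L]$.

Now let $j\in[L,2L]$ be an integer. Put $j_t=j\bmod p_t$ and $z_t=\lfloor pj_t/p_t\rfloor$. By $(*)$, some map with $y_b=1$ has $\sum_i y_ic_i(t)\equiv z_t\pmod p$ for all $t$. Let $w=j-\sum_i y_i\hat c_i$, which lies in $[0,2L]$. Modulo $p_t$, it is congruent to the integer
$$j_t-z_tp_t/p+\delta_t,\qquad\text{where}\quad \delta_t=\sum_i y_i\big(c_i(t)p_t/p-\lfloor c_i(t)p_t/p\rfloor\big)\in[0,K].$$
This integer lies in $[0,p_t/p+K]$, so $w\in\mathcal W$. The corresponding vector of $\mathcal C$ has inner product $\sum_i y_i\hat c_i+wy_b=j$ with $y$. ■

### 3.2 Simulating Copies of a Sparse Set

A **$\gamma$-random** set contains each node independently with probability $\gamma$. The next lemma builds a switch inside a random reservoir. For most nodes, turning the switch on has the same effect as adding a given sparse set.

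**Lemma 4** *Let $U$ be a set of nodes with $d_v\le D$, and let $0<\gamma<1/2$ satisfy $\gamma^2D\ge1$. Let $B$ be $(1/D)$-random and let $Z$ be an independent $\gamma$-random set. Using additional randomness, one can choose $X^0,X^1\subseteq Z$ so that the expected number of $v\in U$ violating*
$$\mathrm{score}(X^1,v)-\mathrm{score}(X^0,v)=\mathrm{score}(B,v)\tag{1}$$
*is at most $\big(4\gamma+6a\log n/(\gamma^2D)\big)|U|$.*

**Proof:** Obtain $Z'$ by keeping each node of $Z$ with probability $\gamma$. Put $S=B\cup Z'$ and $W=B\cup Z$, and let
$$\beta=\Pr(x\in S)\in[\gamma^2,2\gamma^2],\qquad\theta=\beta/\Pr(x\in W)\le2\gamma .$$
Given $W$, the set $S$ is a $\theta$-random subset of $W$.

Let $\mathbf s$ be the vector of scores of $S$ on $U$. Draw a fresh sample $S'$ from the conditional law of $S$ given $(W,\mathbf s)$. Set $X^0=S\setminus B$ and $X^1=S'\setminus B$. Both lie in $Z$. Since $S$ and $S'$ have the same scores on $U$, equation (1) holds unless $N[v]$ meets $B\cap S'$.

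Let $\pi_x=\Pr(x\in S\mid W,\mathbf s)$. Given $(W,S,S')$, a node of $S$ belongs to $B$ with probability $1/(\beta D)$. Hence
$$\Pr(x\in B\cap S')=\frac{\Pr(x\in S\cap S')}{\beta D}=\frac{\mathbb E\,\pi_x^2}{\beta D}.\tag{2}$$

Put $z_x=(\pi_x-\theta)^2$ for $x\in W$, and $z_x=0$ otherwise. Pinsker's inequality and the conditional independence of the indicators of $S$ give
$$2\,\mathbb E\sum_x z_x\le\sum_x I(\mathbf 1_{x\in S};\mathbf s\mid W)\le I(S;\mathbf s\mid W)\le|U|\log(n+1),$$
where $I$ denotes mutual information.

Orient $G$ with out-degrees at most $a$. In the sum below, charge a term to $v$ if $x=v$ or $v\to x$, and to $x$ otherwise. Since $z_x\le1$,
$$\mathbb E\sum_{v\in U}\sum_{x\in N[v]}z_x\le(a+1)|U|+a\,\mathbb E\sum_x z_x\le3a|U|\log n .$$
Finally, $\pi_x^2\le2\theta^2\mathbf 1_{x\in W}+2z_x$. Summing (2) over $v\in U$ and $x\in N[v]$ bounds the expected number of violations by $\big(2\theta+6a\log n/(\beta D)\big)|U|$. ■

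### 3.3 Generating the Query Set

**Proof of Theorem 2:** Put $L=\lfloor(\Delta/a)^{1/11}\rfloor\ge\log^3n$ and $\gamma=L^{-3}$. Consider a value $D=(\Delta+1)2^{-h}$ with $D\ge\Delta/L$, so that $D\ge aL^{10}$. Let $U$ be any set of nodes with $D/2<d_v\le D$. We show that $O(D)$ queries cover all scores in $[2D/L,\,d_v/2]$ for all but $3|U|/L$ nodes of $U$.

Take $\mathcal C$ and $\nu$ from Lemma 3, and independently choose $(1/D)$-random sets $B_1,\dots,B_\nu$. Independently of these, choose disjoint reservoirs $Z_{il}$, for $i\le\nu$ and $l\le3L$, by sending each node to each reservoir with probability $\gamma$. The total probability used is $3L\nu\gamma\le1/(2L)$. Distribute the other nodes uniformly among $m=\lceil2D/L\rceil$ parts $V_1,\dots,V_m$.

Apply Lemma 4 to each pair $(B_i,Z_{il})$, obtaining $X^0_{il}$ and $X^1_{il}$. For $c\in\mathcal C$ and $0\le t\le m$, form the query
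$$q(c,t)=V_1\cup\dots\cup V_t\ \cup\ \bigcup_{i=1}^{\nu}\Big(\bigcup_{l\le c_i}X^1_{il}\ \cup\bigcup_{l>c_i}X^0_{il}\Big).$$
There are $O(Lm)=O(D)$ such queries.

For $v\in U$, put $y=(\mathrm{score}(B_i,v))_{i\le\nu}$. Each of the following conditions fails for at most $|U|/L$ nodes in expectation.

1. The inner products $\langle c,y\rangle$ include all integers in $[L,2L]$. This is Lemma 3.
2. Equation (1) holds for every switch. By Lemma 4, the expected fraction of failures is at most $3L\nu(4L^{-3}+6L^{-4}\log n)\le1/L$.
3. The reservoirs contain at most $D/L$ nodes of $N[v]$ in total, and each $V_t$ contains at most $L$. The means are at most half these bounds, so this follows from Chernoff's inequality and $L\ge\log^3n$.

If all three hold, then
$$\mathrm{score}(q(c,t),v)=z+\langle c,y\rangle+\mathrm{score}(V_1\cup\dots\cup V_t,\,v),$$
where $0\le z\le D/L$ does not depend on $c$ or $t$. The last term rises from 0 to at least $d_v-D/L\ge d_v/2$, in steps of at most $L$. So every integer in $[z+L,\,d_v/2]$ is a score. Since $z+L\le2D/L$, some outcome has the property claimed.

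Start with all nodes having $D/2<d_v\le D$, and repeat the construction on those that fail. After $O(\log n/\log L)$ rounds none remain. Summing over $D$ gives $O(\Delta\log n/\log L)$ queries.

Every pair with $j\le d_v/2$ that is still uncovered has $j=O(\Delta/L)$. It therefore lies in one of $O(\log^2\Delta)$ bands of width $O(\Delta/L)$. Lemma 1(a) covers these bands with $O(\Delta\log^3\Delta/L)=O(\Delta)$ further queries.

For the last statement of the theorem, note that $n^\epsilon\ge\log^{40}n$ once $n$ is large in terms of $\epsilon$. For smaller $n$, use $n+1$ queries. ■

## 4. Querying Under the Batch Mode: Pseudorandom Networks

A regular graph has degeneracy $\Delta$, so Theorem 2 does not apply to it. We now use spectral information instead.

**Definition 5** *For $\kappa\ge1$, a graph with adjacency matrix $A$ is **$\kappa$-pseudorandom** if $\|A-P\|\le\kappa\sqrt\Delta$ for some matrix $P$ of rank at most $\kappa$ whose entries lie in $[0,\min\{1/2,\kappa\Delta/n\}]$.*

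**Theorem 6** *Every $\kappa$-pseudorandom graph has a complete query set of size $O(\Delta\log2\kappa)$. Given $\kappa$ and a rational matrix $P$ as in Definition 5, such a set can be found in expected polynomial time.*

**Overview:** We divide the scores into short windows. A group of queries, called a trial, covers a whole window with constant probability. When few nodes need attention, one trial can be steered to a different window for each of them. Isolated failures can then be repaired cheaply, and rarer failures more cheaply still, so the total repair cost converges.

Fix a nonempty band $(D,\phi)$ of width $s$. Put $\Gamma=\lceil C_0\kappa\Delta/s\rceil$, where $C_0$ is a sufficiently large absolute constant. We will cover the band with $O(s\log\Gamma)$ queries. By Lemma 1(a), we may assume that $\Gamma\le\Delta^{1/200}$.

Let $M=A+I$, so that $(M\xi)_v=\sum_{x\in N[v]}\xi_x$. Put $\sigma=2\kappa\sqrt\Delta$ and $\ell=\lceil\sqrt s\,\rceil$. Then
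$$\|M-P\|\le\sigma\le\Gamma\sqrt D,\qquad \kappa\le\Gamma,\qquad\kappa\Delta\le\Gamma D,\qquad\phi\ge1/\Gamma,\qquad s\ge\Delta/\Gamma,\qquad \ell^2\le 2s\le D.\tag{3}$$
A **band node** is a node with $D/2<d_v\le D$.

### 4.1 Covering One Window

**Lemma 7** *There is a family $\mathcal J$ of $O(\ell)$ finite unions of intervals in $[3/4,1]$ with the following property. Choose $d$ independent uniform points in $[0,1]$, where $D/2<d\le D$. With probability at least $0.9$, every integer in $[0,20\ell]$ is the number of points in some member of $\mathcal J$.*

**Proof:** Let $u$ be a large constant, and let $k$ be minimal with $2^k\ge80\ell$. Take $u$ short intervals of length $1/D$, and intervals $I_0,\dots,I_k$ of lengths $(2^i+1.5^i)/D$, all disjoint. Their total length is $O(\ell/D)$, so they fit in $[3/4,1]$. Let $\mathcal J$ consist of all $2^{u+k+1}=O(\ell)$ unions of these intervals.

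For large $D$, the counts in the short intervals are close in distribution to independent Poisson variables with mean $d/D\in(1/2,1]$. Such a variable equals 1 with probability above $0.3$. So with probability at least $0.97$, at least $u/10$ short intervals contain exactly one point.

Let $Y_i$ be the count in $I_i$. The variable $Y_i-\sum_{j<i}Y_j$ has mean $(d/D)(3-1.5^i)$ and variance at most $4\cdot2^i$. By Chebyshev's inequality, the probability that it exceeds $u/10$ for some $i$ is at most
$$\sum_{i\ge0}\frac{4\cdot2^i}{(u/10-3+1.5^i/2)^2}.$$
Since $1.5^2>2$, this is below $0.03$ for large $u$. Chebyshev's inequality also gives $Y_k\ge20\ell$ with probability at least $0.97$.

On these events, begin with the short intervals that contain one point, and add $I_0,I_1,\dots$ in turn. Each new count is at most the sum of the earlier ones. By induction, the subset sums form an unbroken range starting at 0, and this range reaches $20\ell$. ■

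An **index** is an integer $w$ for which $\theta_w=w\ell/D$ lies in $[\phi/4,\phi]$. There are at most $\ell+1$ indices. **Window** $w$ of a band node $v$ is the set of integers in $[\theta_wd_v+9\ell,\ \theta_wd_v+10\ell]$. Consecutive windows start at most $\ell$ apart, and $10\ell\le\phi d_v/4$. Hence the windows of $v$ contain all of its scores in the band.

A **trial** with vector $\pi\in[0,5/8]^V$ gives each node an independent uniform label $\omega_x\in[0,1]$ and makes the $O(\ell)$ queries
$$\{x:\omega_x<\pi_x\}\cup\{x:\omega_x\in J\},\qquad J\in\mathcal J .$$
Suppose that $(M\pi)_v=\theta_wd_v$. The score at $v$ of the first set has mean $\theta_wd_v$ and variance at most $\ell^2$. It is within $9\ell$ of its mean with probability at least $80/81$. Together with Lemma 7, this gives
$$(M\pi)_v=\theta_wd_v\ \Longrightarrow\ \Pr(\text{the trial covers window }w\text{ of }v)\ge1/2.\tag{4}$$

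### 4.2 Steering a Trial

**Lemma 8** *Let $\Gamma^{20}\le g\le\Delta^{1/10}$. Let $S$ be a set of at most $n/g^3$ band nodes, with rational targets $b_v$ satisfying $|b_v|\le g\ell$. In polynomial time one can construct a distribution on vectors $\xi\in[-\phi/4,\phi/4]^V$ such that*
$$\Pr\big((M\xi)_v=b_v\big)\ge\Gamma^{-7}\qquad\text{for every }v\in S.$$

**Proof:** Say that $\xi$ **serves** $v$ if $(M\xi)_v=b_v$. Put $B=g\ell$ and $\rho=\Gamma^3$. We first show that for any nonnegative weights on $S$, some admissible vector serves at least a $1/(2\rho^2)$ fraction of the weight.

Sort $S$ by decreasing weight and cut it into layers $S_2,S_3,\dots$ of sizes $\rho^2,\rho^3,\dots$. The last layer may be incomplete. The heaviest node $v$ has at least $\rho^{-2}$ times the weight of $S_2$. It is served by $(b_v/d_v)\mathbf 1_{N[v]}$, whose entries have absolute value at most $2g\ell/D\le\phi/4$. Any $\rho^{i-1}$ nodes of $S_i$ have at least $\rho^{-2}$ times the weight of $S_{i+1}$. It therefore suffices to find a second vector that serves $\rho^{i-1}$ nodes in every complete layer $S_i$, and to take the better of the two.

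**Processing a layer.** Start with $\xi=0$ and process the complete layers in order. After a layer of size $m$, we will have marked $m/\rho$ of its nodes, all marked nodes will be served, and
$$\|\xi\|_\infty\le\phi/4,\qquad P\xi=0,\qquad\|\xi\|\le32B\sqrt{m/D}.\tag{5}$$

Consider the next layer $S_i$, of size $m=\rho^i$. At most $m/\rho$ nodes are marked so far, and $\|\xi\|\le32B\sqrt{m/(\rho D)}$. For $v\in S_i$, put $r_v=b_v-(M\xi)_v$. By (3) and $P\xi=0$,
$$\|r\|\le B\sqrt m+\sigma\|\xi\|\le2B\sqrt m .$$
Let $\mathcal K$ be the centrally symmetric polytope of vectors $\eta$ satisfying
$$P\eta=0,\qquad (M\eta)_v=0\ \ (v\text{ marked}),\qquad|\eta_x|\le\phi/4-|\xi_x|\ \ (x\in V),\qquad|(M\eta)_v|\le|r_v|\ \ (v\in S_i).$$
Call the last inequalities the **row constraints**, and define
$$\Psi(\eta)=\sum_{v\in S_i}(M\eta)_v^2-\frac D{64}\|\eta\|^2 .$$
We walk in $\mathcal K$ from 0, keeping $\Psi\ge0$, until at least $2m/\rho$ row constraints are tight.

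**The walk can continue.** At any point of $\mathcal K$ with $\Psi\ge0$, we have $\|\eta\|\le8\|r\|/\sqrt D$. Hence
$$\|\xi\|+\|\eta\|\le32B\sqrt{m/D}.\tag{6}$$
Let $T=\{x:|\xi_x|+|\eta_x|=\phi/4\}$. By (6) and (3), $|T|\le2^{15}g^2m/\phi\le\Gamma^2g^2m$. Since $m\le n/g^3$, the number of ones of $M$ in $S_i\times T$ is at most
$$\frac{\kappa\Delta}{n}\,m|T|+\sigma\sqrt{m|T|}\ \le\ mD\Big(\frac{\Gamma^3}{g}+\frac{\Gamma^2g}{\sqrt D}\Big)\ \le\ \frac{mD}4 .$$
Each row in $S_i$ has more than $D/2$ ones, so at least $mD/4$ ones lie in $S_i\times(V\setminus T)$.

Let $H$ be the submatrix of $M-P$ on $S_i\times(V\setminus T)$. The entries of $P$ are at most $1/2$, so the squared entries of $H$ sum to at least $mD/16$. The matrix $H$ has at most $m$ nonzero singular values, and each has square at most $\Gamma^2D$. Thus at least $m/(32\Gamma^2)$ of these squares exceed $D/64$. The corresponding right singular vectors, extended by zero on $T$, span a space of at least that dimension.

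Suppose that fewer than $2m/\rho$ row constraints are tight. In this space, impose $P\zeta=0$, and impose $(M\zeta)_v=0$ at every marked node and every tight row. Since $\kappa\le m/\rho$, these are fewer than $4m/\rho\le m/(32\Gamma^2)$ linear conditions. So there is a nonzero solution $\zeta$. Because $M\zeta=(M-P)\zeta$, it has $\Psi(\zeta)>0$.

The function $t\mapsto\Psi(\eta+t\zeta)$ is therefore convex, and is nondecreasing in at least one direction from $t=0$. Move in that direction until another inequality becomes tight. Tight inequalities stay tight, so the walk ends within $2n$ steps.

At the end, $(M\eta)_v=\pm r_v$ in at least $2m/\rho$ rows. One of $\xi+\eta$ and $\xi-\eta$ thus serves at least $m/\rho$ nodes of $S_i$. Replace $\xi$ by that vector and mark $m/\rho$ of these nodes. Earlier marked nodes remain served, and (5) follows from (6) and the definition of $\mathcal K$. Each direction $\zeta$ can be found by diagonalizing $\Psi$ on the rational subspace that preserves the equations and tight inequalities. So the construction takes polynomial time.

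**From weights to a distribution.** Start with unit weights and run $\tau=\lceil8\rho^2\log n\rceil$ rounds. In each round, find a vector as above and halve the weights of the nodes it serves. The final total weight is at most $ne^{-\tau/(4\rho^2)}\le e^{-\tau/(8\rho^2)}$. Hence every node is served in at least $\tau/(8\rho^2)\ge\tau\Gamma^{-7}$ rounds. Choose one of the $\tau$ vectors uniformly. ■

### 4.3 Repairing Failures at Increasing Scales

Put $g_0=\Gamma^{20}$ and $g_{i+1}=g_i^2$. A band node is **unfinished** on a set of indices if one of the corresponding windows is not fully covered.

**Lemma 9** *Suppose that $g_i\le\Delta^{1/10}$, and let $I$ be a set of at most $g_i$ consecutive indices. In expected polynomial time one can sample a collection of $O(g_i\log\Gamma)$ trials such that*

*(a) each band node is unfinished on $I$ with probability at most $g_i^{-100}$, and*

*(b) in every outcome, at most $g_i^{-100}n$ band nodes are unfinished on $I$.*

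**Proof:** We use induction on $i$, with at most $c_ig_i$ trials at level $i$. At each level it suffices to obtain (a) with the bound $g_i^{-100}/2$. Markov's inequality then shows that the count in (b) is met with probability at least $1/2$. Resampling until it is met at most doubles the probability in (a).

For $i=0$, make $c_0=O(\log\Gamma)$ independent trials with $\pi=\theta_w\mathbf 1$ for each $w\in I$. By (4), a node is unfinished with probability at most $g_02^{-c_0}\le g_0^{-100}/2$.

For the step from $i$ to $i+1$, write $g=g_i$. Split $I$ into at most $g$ pieces of at most $g$ consecutive indices, and apply the induction hypothesis independently to each. A node is unfinished on three or more pieces with probability at most $g^3g^{-300}$. Let $S$ be the set of nodes that are unfinished on exactly one or two pieces. Then $|S|\le g^{-99}n\le n/g_{i+1}^3$, and each node of $S$ has a list of at most $2g$ uncovered windows.

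Fix $w_0\in I$. For each $u=1,\dots,2g$, consider the nodes of $S$ whose list has a $u$-th window, say $w(v)$. Give them the targets
$$b_v=(\theta_{w(v)}-\theta_{w_0})d_v,$$
which satisfy $|b_v|\le g_{i+1}\ell$. Apply Lemma 8 with parameter $g_{i+1}$. Make $\sqrt g$ independent trials, each with $\pi=\theta_{w_0}\mathbf 1+\xi$ for a fresh sample $\xi$. These vectors lie in $[0,5/8]^V$. By (4), each trial covers window $w(v)$ of $v$ with probability at least $\Gamma^{-7}/2$.

Since $\Gamma^7\le g^{0.35}$, a given node is now unfinished with probability at most
$$g^{-297}+2g\exp(-g^{0.15}/2)\le g_{i+1}^{-100}/2 .$$
We added $2g^{3/2}$ trials, so we may take $c_{i+1}=c_i+2g_i^{-1/2}$. These increments sum to $O(1)$, and hence $c_i=O(\log\Gamma)$ for all $i$. Resampling at most doubles the expected work at each of the $O(\log\log\Delta)$ levels. ■

### 4.4 Generating the Query Set

**Proof of Theorem 6:** Let $g$ be the largest $g_i\le\Delta^{1/10}$, so that $\Delta^{1/20}<g\le\ell$. Split the indices into $O(\ell/g)$ runs of length at most $g$, and apply Lemma 9 to each. This uses $O(\ell\log\Gamma)$ trials, or $O(s\log\Gamma)$ queries. The set $S^*$ of band nodes that are unfinished somewhere has size at most $(\ell+1)\Delta^{-5}n\le n/\Delta^4$.

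The rows of $P$ indexed by $S^*$ have Frobenius norm at most $(\kappa\Delta/n)\sqrt{n|S^*|}\le\sigma$. The corresponding rows of $M$ therefore have spectral norm at most $2\sigma$. For every $S\subseteq S^*$, it follows from (3) that
$$\sum_{u,v\in S}|N[u]\cap N[v]|\le4\sigma^2|S|\le4\Gamma^3s\,|S| .$$
Repeatedly remove a node with the smallest total overlap, and reverse the removal order. In this order, each $v\in S^*$ has total overlap at most $4\Gamma^3s$ with earlier nodes. Now assign the nodes in order to $k=16\Gamma^3$ classes, always choosing the class of least overlap. Then at most $s/4$ members of $N[v]$ lie in neighborhoods of earlier nodes of the same class.

Within a class, one query can realize any choice of one band score $j_v$ for each node. To see this, process the class in order. When $v$ is reached, at most $s/4$ states in $N[v]$ have been fixed. Since $s/4<j_v\le d_v-s/4$, the remaining states in $N[v]$ can be fixed to give score exactly $j_v$.

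By Lemma 1(b), another $O(s\log\Gamma)$ queries leave at most $s/k$ uncovered band scores at each node. Each class can then be finished with at most $s/k$ queries. So the band is covered with $O(s\log\Gamma)$ queries. Summing over all bands gives
$$\sum_{t\ge1}t\,(\Delta+1)2^{-t}\cdot O(t+\log2\kappa)=O(\Delta\log2\kappa).\qquad■$$

**Corollary 10** *There is an absolute constant $C$ such that $\Delta+2\le\mathrm{opt}(G)\le C\Delta$ holds*

*(a) with probability $1-o(1)$ as $n\to\infty$, for a uniformly random $d$-regular graph, where $3\le d=d(n)<n$ and $nd$ is even;*

*(b) with probability $1-o(1)$, for $G(n,p)$ with $np\ge\log n$;*

*(c) for every connected Ramanujan graph.*

**Proof:** If $\Delta\ge n/4$, then $n+1$ queries suffice. We may therefore assume $d<n/4$ in (a) and (c), and $p\le1/2$ in (b). In each case we verify Definition 5 with $\kappa=O(1)$.

For (a), all nontrivial eigenvalues are $O(\sqrt d)$ in absolute value with probability $1-o(1)$. This is proved by Cook et al. (2018) for $d=O(n^{2/3})$, and by Tikhomirov and Youssef (2019) for $n^\alpha\le d\le n/2$ with any fixed $\alpha>0$. Take every entry of $P$ to be $d/n$.

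For (b), $\|A-\mathbb EA\|=O(\sqrt{np})$ with probability $1-o(1)$ (Lei and Rinaldo, 2015, Theorem 5.2), and $\Delta\ge np/2$ with probability $1-o(1)$. Take every entry of $P$ to be $p$, so that $\|P-\mathbb EA\|\le1$.

For (c), every eigenvalue other than $\pm d$ has absolute value at most $2\sqrt{d-1}$. If the graph is not bipartite, use the matrix from (a). If it is bipartite, let $P$ equal $2d/n$ between the two sides and 0 elsewhere. ■

## 5. Directions for Future Work

For both classes studied here, learning every local function costs only a constant factor more than learning the function at one node of maximum degree. We have not proved this for all graphs. In particular, our linear bounds do not cover regular graphs with many eigenvalues far above $\sqrt\Delta$, and a superlinear lower bound may hold there.

A second question is whether Theorem 2 can be made efficient. The inefficient step is the conditional sampling in Lemma 4, which requires finding a second set with prescribed scores. Finally, it would be useful to obtain constants small enough for networks of practical size.

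## References

A. Adiga, C. J. Kuhlman, M. V. Marathe, S. S. Ravi, D. J. Rosenkrantz, and R. E. Stearns. Using active queries to infer symmetric node functions of graph dynamical systems. *Journal of Machine Learning Research*, 23(251):1–43, 2022.

S. Arora, E. Hazan, and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 8:121–164, 2012.

N. Balachandran, R. Mathew, T. K. Mishra, and S. P. Pal. Bisecting and D-secting families for set systems. arXiv:1604.01482, 2016.

J. Beck. Roth's estimate of the discrepancy of integer sequences is nearly sharp. *Combinatorica*, 1:319–325, 1981.

J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 3:1–8, 1981.

N. Cook, L. Goldstein, and T. Johnson. Size biased couplings and the spectral gap for random regular graphs. *Annals of Probability*, 46(1):72–125, 2018.

Z. Füredi and J. Kahn. On the dimensions of ordered sets of bounded degree. *Order*, 3:15–20, 1986.

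P. Gács. Reliable computation with cellular automata. *Journal of Computer and System Sciences*, 32(1):15–78, 1986.

Y. Ishai and E. Kushilevitz. Perfect constant-round secure computation via perfect randomizing polynomials. In *Proc. ICALP*, pages 244–256, 2002.

J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Annals of Statistics*, 43(1):215–237, 2015.

S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing*, 44(5):1573–1582, 2015.

R. A. Moser and G. Tardos. A constructive proof of the general Lovász local lemma. *Journal of the ACM*, 57(2):11, 2010.

D. J. Rosenkrantz, A. Adiga, M. V. Marathe, Z. Qiu, S. S. Ravi, R. E. Stearns, and A. Vullikanti. Efficiently learning the topology and behavior of a networked dynamical system via active queries. In *Proc. ICML*, PMLR 162:18796–18808, 2022.

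K. Tikhomirov and P. Youssef. The spectral gap of dense random regular graphs. *Annals of Probability*, 47(1):362–419, 2019.

L. G. Valiant. Completeness classes in algebra. In *Proc. STOC*, pages 249–261, 1979.
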